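\documentclass{article}
\usepackage{geometry,times,booktabs,float,amsmath,amssymb,amsthm,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Dec}{\operatorname{Dec}}

\title{The Trade-Off Between Total and Active Parameters\\ for (P)ReLU Mixtures of Experts at Every Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mixture-of-Experts (MoE) has two sizes: the number $P$ of parameters it stores and the number $A$ it activates on one input. We determine, up to a sub-logarithmic factor, which pairs $P\ge A$ allow a (P)ReLU MoE to approximate a smoothness class on $[0,1]^n$ to accuracy $\eps$. The result holds for every class defined by a rate of polynomial approximation, which covers H\"older, Gevrey and analytic targets. Let $H$ be the metric entropy of the class and let $\lambda$ be its number of significant digits, of order $\log(1/\eps)$ in these examples. Then $A=\Omega(\lambda)$ and $PA=\Omega(H)$ are necessary, and they become sufficient when multiplied by $\lambda^{\delta}$, for any $\delta>0$. In particular, $\OO(n^6\lambda^{1+\delta})$ active parameters, routers included, are compatible with a nearly minimal VC dimension. Assigning one expert to each region of the domain cannot achieve this. For analytic targets and $n\ge2$, that strategy needs $\exp(\lambda^{\Omega(1)})$ experts of this size whatever the router, whereas several heads routing by Chinese remainders need $\OO(\lambda^n)$ parameters in total.
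\end{abstract}

\section{Introduction}\label{s:intro}

Mixture-of-Experts (MoE) models \citep{jordan1994,shazeer2017} keep most of their parameters in storage and load only a few of them for each input. Their size is therefore reported as a pair: the \emph{total} parameter count $P$ and the \emph{active} parameter count $A$. The basic theoretical question about them is how much $P$ must grow when $A$ is reduced.

\citet{kratsios2024} studied this question for mixtures of (P)ReLU multilayer perceptrons (MoMLPs). In their model, a tree of prototypes sends each input to a single expert, which approximates the target on one small region. They showed that H\"older functions can be approximated by very small experts, provided there are many of them, and that the resulting class has finite VC dimension. They did not determine the best possible trade-off, and their construction gains nothing from smoothness beyond Lipschitz continuity.

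For smooth targets there is an obstruction. An analytic function is described to accuracy $\eps$ by about $\log^{n+1}(1/\eps)$ bits, but its restriction to a small region carries almost as much information as the whole function. Subdividing the domain thus multiplies the number of experts while barely shrinking them. This suggests that a model must choose between exploiting smoothness and being sparsely activated.

We prove that models with one expert per input do face this choice, and that MoEs with several routing heads do not. For the latter, one law governs all degrees of smoothness:
\[
(\text{total parameters})\times(\text{active parameters})\;\approx\;\text{metric entropy}.
\]
It remains valid almost until $A$ is too small to read the significant digits of the input.

\paragraph{Summary of Contributions}
Our \emph{approximation} theorem (Theorem~\ref{thm:main}) proves both directions of this law, for every rate of polynomial approximation and every weight precision above $\log P$ bits. Table~\ref{tab:summary} lists three cases. Our \emph{separation} theorem (Theorem~\ref{thm:paths}) shows that the law is out of reach when only polynomially many combinations of experts can be selected, even by a router that knows the target. Our \emph{learning} theorem (Theorem~\ref{thm:vc}) shows that the VC dimension is $\Theta(PA)$, so it stays nearly minimal along the whole trade-off.

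\begin{table}[H]
\centering
\caption{\textbf{Total times active parameters} for uniform error $\eps$ on $[0,1]^n$, with real weights and $P\ge A$. Here $\lambda=\Theta(\log(1/\eps))$, $\delta>0$ is arbitrary, and constants are omitted. In each row, active size $\lambda$ is necessary, and the last column applies to every active size above $\lambda^{1+\delta}$.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Targets} & \textbf{Necessary $PA$} & \textbf{Sufficient $PA$}\\
\midrule
H\"older, order $\alpha>0$ & $\eps^{-n/\alpha}$ & $\eps^{-n/\alpha}$\\
Gevrey, order $\gamma>1$ & $\lambda^{\gamma n+1}$ & $\lambda^{\gamma n+1+\delta}$\\
Analytic & $\lambda^{n+1}$ & $\lambda^{n+1+\delta}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{s:related}

\textbf{Foundations of MoEs.}
The closest work is \citet{kratsios2024}. Later approximation results treat targets on manifolds and compositional targets \citep{wang2025}, as well as MoE transformers \citep{mayaki2026}. These constructions assign experts to regions or to subtasks. \citet{jelassi2024} study memorization with few active parameters. \citet{boix2025} prove that, in high dimension, MoE layers with many possible combinations of experts can express functions which layers with fewer combinations cannot approximate. Their hard targets are themselves MoEs. Our separation holds in each fixed dimension $n\ge2$, for a classical function class.

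\textbf{Approximation Rates in Deep Learning.}
The optimal rates of dense ReLU networks for finite smoothness \citep{yarotsky2018,yarotsky2020,lu2021,nagler2026} rest on the bit extraction technique of \citet{bartlett1998}. For analytic targets, \citet{opschoor2022} use $\OO(\log^{n+1}(1/\eps))$ parameters, all of them active, and \citet{lai2026} give trade-offs between width and depth. The view of networks as circuits that run algorithms is developed in \citet{kratsios2026}. We borrow the median trick of \citet{lu2021}; a version with $\OO(n)$ copies, as here, appears in \citet{nagler2026}. Our lower bounds use the sign pattern counting of \citet{warren1968} and \citet{goldberg1995}, and a packing argument in the manner of \citet{lorentz1966}.

\textbf{Polynomial Evaluation with Preprocessing.}
\citet{kedlaya2011} showed that a polynomial over a finite ring can be stored in nearly linear space so that each evaluation reads very little of it. Lemma~\ref{lem:tables} uses their inverse Kronecker substitution and their repeated modular reduction. Chinese remaindering was applied to numerical multipoint evaluation by \citet{ghosh2023}, and \citet{moroz2021} replaces a polynomial by local ones whose degree is comparable to the precision. Coding a list by the residues of one integer goes back to G\"odel. The use we make of this in Lemma~\ref{lem:super}, where many stored weights are decoded for the price of one, is to our knowledge new.

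\textbf{Routing with Several Heads.}
The components of our model are in practical use. Nested mixtures go back to \citet{jordan1994}. Several heads query a common pool of very small experts in \citet{lample2019} and \citet{he2024}, and the routing is a fixed hash function in \citet{roller2021}.

\paragraph{Paper Overview.}
Section~\ref{s:prelim} defines the target classes and the model. Section~\ref{s:main} states the results. Section~\ref{s:overview} explains the construction and gives a sharper technical version of the upper bound. Complete proofs are in Appendix~\ref{a:proofs}.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
Logarithms have base $2$, and $[k]=\{0,\dots,k-1\}$. For functions, $\|\cdot\|$ is the uniform norm on $[0,1]^n$. We write $\Pi_k$ for the real polynomials of degree less than $k$ in each of the $n$ variables, so $\dim\Pi_k=k^n$ and $\Pi_0=\{0\}$. In Section~\ref{s:overview} and the appendix, $\OO(\cdot)$ hides absolute constants, $\lesssim$ hides constants depending only on $\delta$, and $\lesssim_n$ hides constants depending only on $n$ and $\delta$.

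\subsection{Background}
\paragraph{Smoothness classes}
Following \citet{lorentz1966}, we measure smoothness by the rate of polynomial approximation. A \emph{rate} is a non-increasing sequence $a=(a_k)_{k\ge0}$ tending to $0$, normalized by $a_0=a_1=a_2=1$. Its class is
\[
\F(a)=\big\{f\in C([0,1]^n):\ \operatorname{dist}(f,\Pi_k)\le a_k\text{ for all }k\ge0\big\}.
\]
Throughout, $\eps=2^{-m}$ for an integer $m\ge1$. Put
\begin{equation}\label{eq:H}
K_j=\min\{k:a_k\le2^{-j}\},\qquad H=\sum_{j=1}^mK_j^n,\qquad \lambda=m+\log K_m .
\end{equation}
Up to constant factors in its value and in $\eps$, the number $H$ is the \emph{metric entropy} of $\F(a)$, that is, the logarithm of its $\eps$-covering number \citep{lorentz1966}. Our proofs use only the formula \eqref{eq:H}. The number $\lambda$ is the order of the number of input and output digits that matter at accuracy $\eps$.

\begin{example}\label{ex:classes}
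Let $a_k=(2/k)^{\alpha}$ for $k\ge2$. By Jackson's theorem $\F(a)$ contains a ball of the H\"older space $C^\alpha$, and $H=\Theta(\eps^{-n/\alpha})$. Next let $a_k=\rho^{-(k-2)^{1/\gamma}}$ for $k\ge2$, where $\rho>1$. This is the rate of analytic functions if $\gamma=1$, and of Gevrey functions of order $\gamma$ if $\gamma>1$. Here $H=\Theta(m^{\gamma n+1})$. In all these cases $\lambda=\Theta(\log(1/\eps))$.
\end{example}

\paragraph{PReLU and VC dimension}
The PReLU activation with trainable slope $\alpha$ is $\sigma_\alpha(z)=z$ for $z\ge0$ and $\sigma_\alpha(z)=\alpha z$ for $z<0$. It includes $\relu=\sigma_0$ and the identity $\sigma_1$. The VC dimension of a class of real functions $\hat f$ is that of the family of sets $\{\hat f>0\}$.

\subsection{Definition: The Multi-Head MoMLP}
We extend the MoMLP by allowing a network to consult a mixture more than once, and by allowing experts to consult mixtures of their own.

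\begin{definition}[Multi-Head MoMLPs]\label{def:model}
Networks and mixtures are defined together, by recursion. A \emph{network} starts from its inputs and appends new real values through a finite list of operations of two kinds.
\begin{enumerate}
\item[(i)] A \emph{unit} appends $\sigma_\alpha(w_0+\sum_{i\in S}w_iz_i)$, where $(z_i)_{i\in S}$ are existing values. Its size is $|S|+2$.
\item[(ii)] A \emph{head} feeds $k$ existing values to a previously defined mixture and appends its $k'$ outputs. Its size is $k+k'$.
\end{enumerate}
The list ends with one unit for each output. A \emph{mixture} is a finite binary routing tree with a previously defined network, an \emph{expert}, at each leaf. Each internal node has two children, a non-empty set $S$ of input coordinates, and one prototype in $\rr^S$ for each child. Its size is $2|S|$. The input descends to the child whose prototype is nearer in the coordinates $S$, with ties going to the first child. The mixture returns the outputs of the expert that is reached.
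\end{definition}

An \emph{MLP} is a network without heads; skip connections are allowed. A tree-routed MoMLP is a network with one head whose experts are MLPs.

\paragraph{Complexity measures}
The \emph{total size} is the sum of the sizes of all units, heads and tree nodes. A mixture or expert that is used in several places is stored, and counted, once. The \emph{active size} is the maximum over $x\in[0,1]^n$ of the sum of the sizes of all units, heads and tree nodes executed on $x$, \emph{counted with repetition}. It therefore bounds both the parameters loaded and the arithmetic performed, routing included. A network has \emph{precision} $b$ if each weight, slope and prototype coordinate equals $u2^e$ with integers $|u|,|e|\le2^b$. Precision $b=\infty$ means arbitrary real numbers.

We write $\M(P,A,b)$ for the functions $[0,1]^n\to\rr$ computed by networks of total size at most $P$, active size at most $A$ and precision $b$, with any architecture. The \emph{pathway} of an input is the sequence of branches that it takes in routing trees. On the inputs sharing a pathway, the network coincides with an MLP of size at most $A$.

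\section{Main Results}\label{s:main}

We begin with the trade-off. Its constants do not depend on the rate $a$.

\begin{theorem}[Trade-Off: Total vs.\ Active Parameters]\label{thm:main}
Let $n\ge1$ and $0<\delta\le1$. There are a constant $C_\delta$ depending only on $\delta$, and constants $C,c>0$ depending only on $n$ and $\delta$, such that the following holds for every rate $a$, every $\eps=2^{-m}$, all $P\ge A\ge2$ and every $b\in[\log P,\infty]$.
\begin{enumerate}
\item[(i)] \textbf{Sufficiency.} Every $f\in\F(a)$ is within uniform distance $3\eps$ of a member of $\M(P,A,b)$ if
\[
A\ge C_\delta\,n^6\lambda^{1+\delta}\qquad\text{and}\qquad P\min\{A,b\}\ge C\lambda^{\delta}H .
\]
\item[(ii)] \textbf{Necessity.} If every $f\in\F(a)$ is within uniform distance $\eps/50$ of a member of $\M(P,A,b)$, then
\[
A\ge c\lambda\qquad\text{and}\qquad P\min\{A,b\}\ge cH .
\]
\end{enumerate}
\end{theorem}

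In (ii) the architecture may depend on $f$. In (i) the architecture and the routing do not: only the values of certain constant experts depend on $f$.

The next theorem explains why several heads are needed. It makes no assumption on the router, which may pick the best expert at each point free of charge.

\begin{theorem}[Small Experts Need Many Pathways]\label{thm:paths}
Let $\rho>1$, and let $a$ be a rate with $a_k\ge\rho^{-k}$ for all $k$. There are $c,m_0>0$, depending only on $n$ and $\rho$, such that the following holds for $m\ge m_0$. Suppose that for every $f\in\F(a)$ there are MLPs $\psi_1,\dots,\psi_L$ of size at most $A$ and precision $b\ge\log A$ with
\[
\min_{1\le i\le L}|f(x)-\psi_i(x)|\le\eps\qquad\text{for all }x\in[0,1]^n .
\]
Then
\[
\log(2L)\ge c\,m\qquad\text{or}\qquad A\min\{A,b\}\ge\frac{c\,m^{n+1}}{\log^n(2L)} .
\]
\end{theorem}

The theorem applies to a MoMLP with $L$ experts, and to any network of active size $A$ with $L$ pathways. Finally, the product in Theorem~\ref{thm:main} is also the statistical capacity of the model.

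\begin{theorem}[VC Dimension]\label{thm:vc}
There is an absolute constant $C$ such that, for $P\ge A\ge C\log(2P)$ and $b\in[\log P,\infty]$,
\[
\operatorname{VC}\big(\M(P,A,b)\big)=\Theta\big(P\min\{A,b\}\big),
\]
with implied constants depending only on $n$.
\end{theorem}

\subsection{Discussion}

\textbf{The Effective Size of a MoE.}
With real weights, worst-case accuracy depends on $P$ and $A$ essentially through their geometric mean $\sqrt{PA}$, a quantity that practitioners also use as a rule of thumb. For finite smoothness one could guess this by placing an optimal dense network on each cell of a grid. The substance of Theorem~\ref{thm:main} is that the law persists for targets which cannot be cut into independent pieces.

\textbf{Low Precision.}
Sparse activation does not rely on long weights. At the lowest precision $b=\log P$, every model, dense or not, needs $Pb=\Omega(H)$. Theorem~\ref{thm:main} comes within a factor $\OO(\lambda^\delta)$ of this with only $\OO(\lambda^{1+\delta})$ active parameters. Total size and active size are then nearly minimal at the same time.

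\textbf{Generalization.}
By Theorems~\ref{thm:main} and~\ref{thm:vc}, the class $\M(P,A,b)$ can approximate $\F(a)$ with VC dimension $\OO(\lambda^\delta H)$ along the whole trade-off curve, and it cannot do so with VC dimension $o(H)$. Reducing the active size thus has almost no cost in VC-based sample complexity.

\subsection{Application: Analytic Targets with a Dimension-Free Active Exponent}

\begin{corollary}[One Head vs.\ Many Heads]\label{cor:analytic}
Fix $n\ge2$, $0<\delta<1/2$, and an analytic class from Example~\ref{ex:classes}. As $\eps\to0$, uniform error $\eps$ is attained with active size $\OO(\lambda^{1+\delta})$ and total size $\OO(\lambda^n)$. Any model that attains this error by selecting a single expert MLP of size $\OO(\lambda^{1+\delta})$ needs $\exp\big(\Omega(\lambda^{1-(1+2\delta)/n})\big)$ experts.
\end{corollary}

This follows by substituting $H=\Theta(\lambda^{n+1})$ and $b=\infty$ in Theorem~\ref{thm:main}(i), applied with $\eps/4$, and in Theorem~\ref{thm:paths}. Table~\ref{tab:analytic} compares the models.

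\begin{table}[H]
\centering
\caption{Approximation of analytic functions for $n\ge2$, where $\lambda=\Theta(\log(1/\eps))$.}
\label{tab:analytic}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Model} & \textbf{Active} & \textbf{Total} & \textbf{Ref.}\\
\midrule
ReLU MLP & $\OO(\lambda^{n+1})$ & $\OO(\lambda^{n+1})$ & \citet{opschoor2022}\\
One expert, any router & $\OO(\lambda^{1+\delta})$ & $\exp\big(\Omega(\lambda^{1-(1+2\delta)/n})\big)$ & Theorem~\ref{thm:paths}\\
Multi-head, $b=\OO(\log\lambda)$ & $\OO(\lambda^{1+\delta})$ & $\OO(\lambda^{n+1+\delta})$ & Theorem~\ref{thm:main}\\
Multi-head, real weights & $\OO(\lambda^{1+\delta})$ & $\OO(\lambda^{n})$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview of Derivation}\label{s:overview}

The upper bound has two parts. We first encode the target in tables with about $H$ bits in total, of which each input needs only about $\lambda$. We then store about $\min\{A,b\}$ bits in each weight without making these lookups expensive.

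\subsection{Technical Definitions}
A parameter is \emph{elementary} if it is $0$ or $\pm2^e$ with $e$ an integer. An MLP is elementary if all its parameters are. Whenever we state a size bound for an elementary MLP, we also assert that the exponents $|e|$ obey the same bound. For a network with heads, they obey the bound on the active size.

Let $\varphi(u)=3u^2-2u^3$, applied coordinatewise to vectors. It is an increasing bijection of $[0,1]$ with $\varphi'\le3/2$, and it maps $[-\frac12,\frac32]$ onto $[0,1]$. Hence, if $g$ is bounded by $1$ on the unit cube, then $g\circ\varphi$ is bounded by $1$ on a larger cube. This removes the boundary effects of polynomial approximation.

\subsection{Arithmetic Routing via Proof Sketch}
Since one unit can hold a long integer, networks do integer arithmetic at linear cost.

\begin{lemma}[Arithmetic]\label{lem:arith}
On integers in $[2^\ell]$, elementary MLPs of size $\OO(\ell)$ compute exactly: a fixed constant, all binary digits, the digit at a position given as an input, products, quotients and remainders. Let $q_1,\dots,q_T\le2^B$ be distinct primes with product $Q$. The map $[2^\ell]\ni Z\mapsto(Z\bmod q_t)_{t=1}^T$ is computed by an elementary MLP of size $\OO(\ell+TB\log 2T)$. An elementary MLP of size $\OO(TB\log2T)$ recovers any $Z\in[Q]$ from these residues.
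\end{lemma}

A polynomial in $\Pi_K$, known to $\ell$ digits, carries about $K^n\ell$ bits. The next lemma stores it in slightly more space, so that an evaluation reads only slightly more than $\ell$ bits. The address of a bit has a geometric part $v$, which names a small cube containing the input, and an arithmetic part $z_t$, which consists of residues modulo a small prime.

\begin{lemma}[Polynomials as Tables]\label{lem:tables}
Let $0<\delta\le1$, and let $K\ge1$, $\ell\ge2$ and $\Lambda$ be integers with $2^\Lambda\ge8K$. There are positive integers $T,V,M$, with $M$ a power of two, satisfying
\[
V\le2^{n\Lambda},\qquad T\log(2T)\log(2TM)\lesssim n^5\ell^{1+\delta},\qquad TVM\lesssim_n K^n\ell^{1+\delta},
\]
and elementary MLPs $\Enc$ and $\Dec$ of size $\lesssim n\Lambda+n^5\ell^{1+\delta}$, with the following property. For every $g\in\Pi_K$ with $\|g\|\le1$ there are tables $\tau_1,\dots,\tau_T:[V]\times[M]\to\{0,1\}$ such that, for each $U\in[2^\Lambda]^n$, the vector $\Enc(U)=(v,z_1,\dots,z_T)$ lies in $[V]\times[M]^T$ and
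\[
\big|\Dec\big(\tau_1(v,z_1),\dots,\tau_T(v,z_T)\big)-g\big(\varphi(2^{-\Lambda}U)\big)\big|\le2^{-\ell}.
\]
\end{lemma}

Suppose that we now pack $\beta$ bits into each weight. The $T$ required bits generally lie in $T$ different weights, so ordinary bit extraction costs $T\beta$. This would lose a factor of about $\lambda$ in the trade-off. We instead give each table its own prime, and let a weight hold one block of each table as its residues. A fixed linear combination of the $T$ retrieved weights then carries all $T$ required blocks, and only this one number has to be decoded. The cost falls from $T\beta$ to about $T+\beta$.

\begin{lemma}[Many Lookups for the Price of One]\label{lem:super}
Let $\tau_1,\dots,\tau_T:[V]\times[M]\to\{0,1\}$, where $M$ is a power of two. Let $\beta\ge1$ be an integer, and put
\[
A_0=\log(2V)+T\log(2TM)+(T+\beta)\log^2(2T).
\]
The map $(v,z_1,\dots,z_T)\mapsto(\tau_t(v,z_t))_{t=1}^T$ is computed by a network of total size $\OO(A_0+TVM/\beta)$ whose active size is $\OO(A_0)$ on all real inputs. Only its constant experts depend on the tables. Its prototypes are non-negative integers bounded by its total size. Its other parameters are elementary or, if $\beta>1$, integers with $\OO(\beta\log2T)$ digits.
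\end{lemma}

Finally, we split the target into $\OO(\log 2m)$ polynomials. Those of high degree are small, so few of their digits are needed. Applying both lemmas to each of them gives the following result.

\begin{theorem}[Technical Version of Theorem~\ref{thm:main}(i)]\label{thm:tech}
Theorem~\ref{thm:main}(i) holds with $\lambda^\delta H$ replaced by
\[
H_\delta=\sum_{j=1}^m(m-j+1)^\delta K_j^n\ \le\ \lambda^\delta H .
\]
\end{theorem}

For H\"older rates the numbers $K_j^n$ grow geometrically, so $H_\delta$ has the same order as $H$. This gives the first row of Table~\ref{tab:summary}.

\section{Conclusion}
For classes defined by polynomial approximation, a (P)ReLU MoE is subject to essentially two constraints. It must activate enough parameters to read the input, and the product of its total and active sizes must reach the metric entropy (Theorem~\ref{thm:main}). For analytic and Gevrey targets, meeting both constraints tightly requires many more pathways than parameters (Theorem~\ref{thm:paths}). Several heads sharing one pool of experts provide them.

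\section*{Limitations and Future Work}
We do not know whether the factors $\lambda^\delta$ can be removed. The active size is polynomial in $n$, but our constant in front of the entropy is not. The networks are deep, the routing is hard, and the forward pass uses exact arithmetic even when the weights are short. We make no claim that gradient descent finds these networks. The lower bounds do not cover softmax weighting of the experts.

\appendix
\section{Appendix: Proofs}\label{a:proofs}

We use four classical facts.
\begin{itemize}
\item \emph{Chebyshev.} The $k$-th prime is $\OO(k\log2k)$.
\item \emph{Markov.} Each $g\in\Pi_K$ satisfies $\|\partial_ig\|\le2K^2\|g\|$.
\item \emph{Bernstein.} A complex polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ has modulus at most $e^{D|\zeta|}$ at $\cos(\xi+i\zeta)$, for real $\xi,\zeta$.
\item \emph{Volume bound.} A closed ball of radius $R$ in a $k$-dimensional normed space contains at least $(R/\eta)^k$ points at mutual distances at least $\eta$.
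\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
For an integer $z$, a bit $e$ and a real number $0\le y\le2^k$,
\begin{equation}\label{eq:gates}
\mathbf 1[z\ge0]=\relu(z+1)-\relu(z),\qquad ey=\relu\big(y-2^k(1-e)\big).
\end{equation}
To divide $z$ by $q\ge1$, run through $i=\ell-1,\dots,0$, compute $e_i=\mathbf 1[z-2^iq\ge0]$, and replace $z$ by $z-e_i2^iq$. Each step has size $\OO(1)$. The $e_i$ are the digits of the quotient, and the final $z$ is the remainder. Taking $q=1$ gives the digits of $z$, and then $zy=\sum_i2^i(e_iy)$. The digit at position $j$ is $\sum_ie_i\mathbf 1[j-i=0]$, where the numbers $j-i$ are obtained by repeatedly subtracting $1$. A constant is a sum of at most $\ell$ powers of two.

For the residues we use the standard remainder tree. Place the primes at the leaves of a balanced binary tree, and label each vertex by the product of the primes below it. Reduce $Z$ modulo $Q$, and then modulo the labels on the way down. For the inverse map go upwards, combining residues $Z_1,Z_2$ modulo sibling labels $Q_1,Q_2$ into $(c_1Z_1+c_2Z_2)\bmod Q_1Q_2$, where $c_1,c_2\in[Q_1Q_2]$ are the Chinese remainder coefficients. In either direction each level of the tree costs $\OO(TB)$.
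\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tables}]
Put $G=g\circ\varphi$. Then $G\in\Pi_{3K}$ and $|G|\le1$ on $[-\frac12,\frac32]^n$.

\paragraph{Step 1 -- Localizing.}
Let $J$ be the least power of two with $J\ge\max\{8,K/\ell\}$, so that $J\le8K\le2^\Lambda$. Write $2^{-\Lambda}U=(v+t)/J$ with $v\in[J]^n$ and $t\in[0,1)^n$. Both are read off from the digits of $U$. We set $V=J^n$ and identify $[J]^n$ with $[V]$ through base $J$ expansions.

If $z=\cos(\xi+i\zeta)$ has $|\operatorname{Re}z|\le3/4$, then $|\cos\xi|\le3/4$, and so $|\operatorname{Im}z|=|\sin\xi\sinh\zeta|\ge|\zeta|/2$. For complex $t$ with all $|t_i|\le2$, the numbers $z_i=(v_i+t_i)/J-\frac12$ satisfy $|\operatorname{Re}z_i|\le3/4$ and $|\operatorname{Im}z_i|\le2\ell/K$. Bernstein's inequality, applied in one variable at a time, gives $|G((v+t)/J)|\le e^{12n\ell}\le2^{18n\ell}$ for such $t$. By Cauchy's estimate,
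\[
G\Big(\frac{v+t}{J}\Big)=\sum_\nu c_{v,\nu}t^\nu,\qquad|c_{v,\nu}|\le2^{18n\ell-|\nu|}.
\]
Put $r=\min\{3K,25n\ell\}$, and discard the terms with $\nu\notin[r]^n$. If $r=3K$, nothing is lost. Otherwise the error on $[0,1]^n$ is at most $2^{18n\ell}\,n2^{n-r}\le2^{-\ell-2}$. Either $J=8$ or $J\le2K/\ell$, so
\begin{equation}\label{eq:Jr}
Jr\le50nK .
\end{equation}

\paragraph{Step 2 -- Trading Degree for Variables.}
Let $s=\lceil8/\delta\rceil$, $d=\lceil r^{1/s}\rceil$ and $\mu=ns$. Introduce the $\mu$ numbers $y_{i,k}=t_i^{d^k}$, for $1\le i\le n$ and $k\in[s]$. For $\nu\in[r]^n$, let $\hat\nu\in[d]^\mu$ list the base $d$ digits of its entries. Then $t^\nu=y^{\hat\nu}$.

Given an integer $w$, let $\tilde y_{i,0}$ be $t_i$ rounded down to a multiple of $2^{-w}$. Obtain $\tilde y_{i,k+1}$ by raising $\tilde y_{i,k}$ to the power $d$ with $d-1$ multiplications, rounding down in the same way after each. All these numbers lie in $[0,1)$. The errors $\Delta_k=\max_i|y_{i,k}-\tilde y_{i,k}|$ satisfy $\Delta_0\le2^{-w}$ and $\Delta_{k+1}\le d\Delta_k+(d-1)2^{-w}$. Hence $\Delta_k\le(2d^k-1)2^{-w}$, and
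\[
|y^{\hat\nu}-\tilde y^{\hat\nu}|\le n\sum_{k\in[s]}(d-1)\Delta_k\le2nd^s2^{-w}.
\]
We have $\sum_\nu|c_{v,\nu}|\le2^{19n\ell}$. Let $w$ be the least integer for which both $2^{19n\ell}\,2nd^s2^{-w}$ and $r^n2^{-w}$ are at most $2^{-\ell-2}$. Then
\begin{equation}\label{eq:rounded}
\Big|\sum_{\nu\in[r]^n}2^{-w}\lfloor2^wc_{v,\nu}\rfloor\,\tilde y^{\hat\nu}-G(2^{-\Lambda}U)\Big|\le3\cdot2^{-\ell-2}.
\end{equation}
Put $Y=2^w\tilde y\in[2^w]^\mu$ and $E=w(\mu d+1)+2$, and define an integer polynomial in $\mu$ variables by
\[
F_v(X)=2^{E-1}+\sum_{\nu\in[r]^n}\lfloor2^wc_{v,\nu}\rfloor\,2^{w(\mu d-|\hat\nu|)}X^{\hat\nu}.
\]
The sum in \eqref{eq:rounded} equals $2^{2-E}F_v(Y)-2$, and it lies in $(-2,2)$. Thus $F_v(Y)\in[2^E]$, and it suffices to recover this integer.

\paragraph{Step 3 -- Two Rounds of Modular Reduction.}
Let $p$ range over the first $E$ primes. Their product is at least $2^E$, so the residues $F_v(Y)\bmod p$ determine $F_v(Y)$. Let $F_{v,p}$ be $F_v$ with its coefficients reduced into $[p]$, and let $Y_p=Y\bmod p\in[p]^\mu$. Then
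\[
F_{v,p}(Y_p)\equiv F_v(Y)\pmod p,\qquad 0\le F_{v,p}(Y_p)<d^\mu p^{\mu d}\le2^{E'},
\]
where $E'=\lceil\log(d^\mu p_{\max}^{\mu d})\rceil$. Let $q$ range over the first $E'$ primes. The integer $F_{v,p}(Y_p)$ is determined by its residues modulo these primes, which are $F_{v,p}(Y_p\bmod q)\bmod q$.

Put $\kappa=\lceil\log q_{\max}\rceil$ and $M=2^{\kappa\mu}$, and identify $[2^\kappa]^\mu$ with $[M]$ through base $2^\kappa$ expansions. There is one table for each triple $(p,q,h)$ with $h\in[\kappa]$, so $T=EE'\kappa$. Its entry at $(v,z)$ is the $h$-th binary digit of $F_{v,p}(z)\bmod q$. It is queried at $z=Y_p\bmod q$. The MLP $\Enc$ computes $v$, $Y$ and these addresses. The MLP $\Dec$ assembles the residues from their digits, recovers each $F_{v,p}(Y_p)$, reduces it modulo $p$, recovers $F_v(Y)$, and returns $2^{2-E}F_v(Y)-2$. Neither depends on $g$.

\paragraph{Step 4 -- Counting.}
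Write $\omega=\log(2n\ell)$. The definitions and Chebyshev's bound give, in order,
\[
d^2\lesssim(n\ell)^{\delta/4},\quad w\lesssim n\ell\omega,\quad E\lesssim n^2\ell d\omega,\quad\log p_{\max}\lesssim\omega,\quad E'\lesssim nd\omega,\quad q_{\max}\lesssim nd\omega^2 .
\]
Hence $T\lesssim n^3\ell d^2\omega^3$ and $\log M\lesssim n\omega$, so that
\[
T\log(2T)\log(2TM)\lesssim n^4\ell d^2\omega^5\lesssim n^5\ell^{1+\delta}.
\]
By Lemma~\ref{lem:arith}, the digits of $U$ cost $\OO(n\Lambda)$ and $Y$ costs $\OO(\mu dw)$. The first round of reductions costs $\lesssim\mu E\omega^2$, the second round costs $\lesssim\mu EE'\omega^2$, and $\Dec$ costs $\lesssim EE'\omega^2$. The sum is $\lesssim n\Lambda+n^5\ell^{1+\delta}$. Finally, $d^s\le2^sr$ gives $M\le(2q_{\max})^\mu\lesssim_n r^n\omega^{2\mu}$. By \eqref{eq:Jr},
\[
TVM\lesssim_n\ell d^2\omega^{2\mu+3}(Jr)^n\lesssim_n K^n\ell^{1+\delta}.\qedhere
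\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
If $\beta\ge T$, let $T_0=T$ and let $B$ be the largest power of two not exceeding $\beta/T$. Otherwise let $T_0=\beta$ and $B=1$. In both cases $\beta/2\le T_0B\le\beta$ and $TB\le T+\beta$. Split the tables into at most $2T/T_0$ groups, each with at most $T_0$ members.

\paragraph{Step 1 -- Storing the Tables.}
Write table $t$ as a string with $\tau_t(v,z)$ at position $vM+z$. Cut it into $\lceil VM/B\rceil$ blocks of $B$ bits, padding with zeros, and let $D_{t,k}\in[2^B]$ be its $k$-th block. Within a group, assign to the tables distinct primes $q_t$ from among the first $T_0$ primes above $2^B$. By Chebyshev's bound $\log q_t=\OO(B+\log2T)$, so their product $Q$ has $\OO(\beta\log2T)$ digits. For this group, the Chinese remainder theorem gives integers $W_k\in[Q]$ and $e_t\in[Q]$ with
\[
W_k\equiv D_{t,k}\pmod{q_t},\qquad e_t\equiv\mathbf 1[t=t']\pmod{q_{t'}}
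\]
for all $k$ and all members $t,t'$ of the group. Each $W_k$ is stored in a constant expert, that is, a single unit with no incoming weights.

\paragraph{Step 2 -- Routing.}
Let $N$ be the least power of two with $N\ge\max\{T,M\}$. Divide the block indices into \emph{pages} of $N$ consecutive indices, the last of which may be shorter. Since $M$ divides $NB$, there are at most $V$ pages, and all positions $vM+z_t$ lie in the same page $\pi=\lfloor vM/(NB)\rfloor$. By Lemma~\ref{lem:arith}, we compute $\pi$ and $vM\bmod NB$ once, at cost $\OO(\log(2VNB))$. At a further cost of $\OO(\log(2NB))$ for each $t$, we find $k_t\in[N]$ and $j_t\in[B]$ with
\[
vM+z_t=(\pi N+k_t)B+j_t .
\]
The scalar prototypes $i$ and $i+1$ separate the integers up to $i$ from the larger ones. A balanced routing tree can therefore select a leaf by its index. For each page and each group, form the mixture that selects one of the constants $W_k$ of that page by its index within the page. For each page, form a network with $T$ heads, in which head $t$ feeds $k_t$ to the mixture of that page and of the group of $t$. These networks are the experts of one outer mixture, which routes on $\pi$. A single call to it returns, for each $t$, the number $W_{\pi N+k_t}$ of the group of $t$.

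The active size of this call is $\OO(\log(2V)+T\log(2N))$ on any real input. The inner mixtures have total size $\OO(\lceil VM/B\rceil\,T/T_0)=\OO(T+TVM/\beta)$. The outer tree and its experts add $\OO(T)$ for each page. As $N\ge T$, this adds $\OO(T+VM/B)$, which obeys the same bound.

\paragraph{Step 3 -- Decoding.}
For each group, one unit computes
\[
Z=\sum_te_t\,W_{\pi N+k_t}<T_0Q^2,
\]
where $t$ ranges over the group. For every such $t$ we have $Z\equiv D_{t,\pi N+k_t}\pmod{q_t}$. Since $q_t>2^B$, the residue $Z\bmod q_t$ is this block, and its digit at position $j_t$ is $\tau_t(v,z_t)$. By Lemma~\ref{lem:arith}, all these residues and digits cost $\OO(T(B+\log2T)\log2T)$ in total. Together with Step 2, this gives active size $\OO(A_0)$ and the stated total size. Apart from the prototypes, the only parameters that may fail to be elementary are the $W_k$ and $e_t$. If $\beta=1$, they belong to $\{0,1\}$.
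\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tech}, and thus of Theorem~\ref{thm:main}(i)]
Let $f\in\F(a)$. For $0\le j\le m$ choose $f_j\in\Pi_{K_j}$ with $\|f-f_j\|\le2^{-j}$, where $f_0=0$. Put $\Lambda=\lceil\log(10nK_m^2/\eps)\rceil$, so that $\Lambda\le2\lambda+\log n+5$.

\paragraph{Step 1 -- Reading the Input.}
Let $\eta$ be the largest power of two not exceeding $1/(2n+1)$. We build $2n+1$ copies of a network, indexed by $h\in[2n+1]$. For each coordinate, copy $h$ tries to compute $X_i=\lfloor\xi_i\rfloor$, where $\xi_i=2^\Lambda x_i+h\eta$. It extracts $\Lambda+1$ digits as in Lemma~\ref{lem:arith}, using $\relu(z/\eta+1)-\relu(z/\eta)$ in place of $\mathbf 1[z\ge0]$. These two functions agree outside $(-\eta,0)$. So the result is correct unless the fractional part of $\xi_i$ lies in $(1-\eta,1)$, which happens for at most one $h$ for each $i$. Thus, for every $x$, at least $n+1$ copies are \emph{good}, meaning that they compute all $X_i$ correctly. In a good copy, $0\le X_i\le2^\Lambda$ and $|2^{-\Lambda}X_i-x_i|\le2^{-\Lambda}$.

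Next compute the largest $U_i\in[2^\Lambda]$ with $\varphi(2^{-\Lambda}U_i)\le2^{-\Lambda}X_i$. We find its digits from the top, keeping the current value $u$ together with $u^2$ and $u^3$. The first three powers of the candidate $u'=u+2^k$ are affine functions of these. The candidate is accepted if the integer $2^{2\Lambda}X_i-3\cdot2^\Lambda u'^2+2u'^3$ is non-negative, in which case the three non-negative increments are added. By \eqref{eq:gates}, each digit needs an elementary MLP with $\OO(1)$ parameters and exponents $\OO(\Lambda)$. In a good copy,
\[
\varphi(2^{-\Lambda}U_i)\le2^{-\Lambda}X_i\le\varphi(2^{-\Lambda}(U_i+1)),
\]
so $x'=\varphi(2^{-\Lambda}U)$ satisfies $|x_i'-x_i|\le\frac52\,2^{-\Lambda}$. Since $\|f_m\|\le2$, Markov's inequality gives
\begin{equation}\label{eq:input}
|f(x)-f_m(x')|\le\eps+10nK_m^22^{-\Lambda}\le2\eps .
\end{equation}

\paragraph{Step 2 -- Splitting the Target.}
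Let $I=\lceil\log(m+1)\rceil$ and $j_i=\max\{m+1-2^i,0\}$. Then $j_0=m$ and $j_I=0$, and $2^i\le m$ for $i<I$. For $i\in[I]$ put $g_i=f_{j_i}-f_{j_{i+1}}\in\Pi_{K_{j_i}}$. We have
\[
f_m=\sum_{i\in[I]}g_i,\qquad\|g_i\|\le2\cdot2^{-j_{i+1}}\le S_i:=2^{2^{i+1}}\eps .
\]
Apply Lemma~\ref{lem:tables} to $g_i/S_i$, with $\ell_i=2^{i+2}$ and with $\delta/2$ in place of $\delta$. Call the resulting numbers $T_i,V_i,M_i$, and note that $\log(2T_i)\lesssim_n i+1$. Implement the tables by Lemma~\ref{lem:super} with
\[
\beta_i=\max\big\{1,\lfloor c_0\theta/(i+1)^4\rfloor\big\},\qquad\theta=\min\{A,b\},
\]
where $c_0>0$ is a small constant depending only on $n$ and $\delta$. Each copy multiplies the $i$-th decoded value by $S_i$ and sums over $i$. In a good copy the result differs from $f_m(x')$ by at most $\sum_iS_i2^{-\ell_i}=\eps\sum_i2^{-2^{i+1}}<\eps$. By \eqref{eq:input}, it is within $3\eps$ of $f(x)$.

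The network outputs the median of the $2n+1$ copies. This is found by sorting with $\OO(n^2)$ comparators, using $\max\{y,z\}=y+\relu(z-y)$. At least $n+1$ copies lie in $[f(x)-3\eps,f(x)+3\eps]$, so the median does too.

\paragraph{Step 3 -- Counting.}
The active size, and also the total size apart from the terms $T_iV_iM_i/\beta_i$, are
\[
\lesssim n\sum_{i\in[I]}\Big(n\Lambda+n^5\ell_i^{1+\delta/2}\Big)+n\sum_{i\in[I]}\frac{c_0\theta\log^2(2T_i)}{(i+1)^4}.
\]
The first term is $\lesssim n^6\lambda^{1+\delta}$, because the $\ell_i$ grow geometrically and $\ell_i\le4m$. The second term is $\lesssim_n c_0A$. For $C_\delta$ large and $c_0$ small, both sizes are therefore at most $A/2$, and so are the exponents of all elementary parameters. Since $\beta_i\ge c_0\theta/(2(i+1)^4)$, the rest of the total size is
\[
\lesssim_n\frac1\theta\sum_{i\in[I]}(i+1)^4\,\ell_i^{1+\delta/2}K_{j_i}^n\lesssim_n\frac1\theta\sum_{i\in[I]}2^{i(1+\delta)}K_{j_i}^n\lesssim_n\frac{H_\delta}{\theta}.
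\]
For the last inequality, the term $i=0$ is the term $j=m$ of $H_\delta$. For $i\ge1$, each of the $2^{i-1}$ indices $j_i\le j<j_{i-1}$ satisfies $K_j\ge K_{j_i}$ and $m-j+1>2^{i-1}$. If $P\theta\ge CH_\delta$ with $C$ large, the total size is thus at most $A/2+P/2\le P$.

It remains to check the precision. The prototypes and the exponents are at most $P\le2^b$. The remaining integer parameters occur only when $\beta_i>1$. They have $\OO(\beta_i\log2T_i)\lesssim_n c_0\theta$ digits, which is at most $b$ for $c_0$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

In this subsection and the next, $C$ denotes constants depending only on $n$. We use the following form of Warren's theorem \citep{warren1968,goldberg1995}: $k\ge P$ real polynomials of degree at most $D$ in $P$ variables realize at most $(8eDk/P)^P$ sign vectors in $\{-,0,+\}^k$.

\begin{lemma}[Counting Networks]\label{lem:count}
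Let $P,A\ge2$.
\begin{enumerate}
\item[(a)] $\M(P,A,b)=\M(\min\{P,4^A\},A,b)$.
\item[(b)] For $\hat f\in\M(P,A,b)$, the interval $[0,1]$ splits into at most $2^A$ intervals on each of which $t\mapsto\hat f(t,0,\dots,0)$ is affine.
\item[(c)] For any $N$ pairs $(x_i,y_i)\in[0,1]^n\times\rr$, the class $\M(P,A,b)$ realizes at most $2^{CP(A+\log2N)}$ vectors $(\mathbf 1[\hat f(x_i)>y_i])_{i=1}^N$.
\item[(d)] If $\log P\le b<\infty$, then $\M(P,A,b)$ has at most $2^{CPb}$ members.
\end{enumerate}
\end{lemma}

\begin{proof}
A forward pass makes one binary decision at each tree node, and one at each unit, namely whether its argument is non-negative. Both have size at least $2$, so there are at most $A/2$ decisions.

(a) There are at most $2^A$ pathways. Replace each tree node at which only one branch is ever taken by that branch, and delete everything that is never executed. What remains has total size at most $A2^A\le4^A$.

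(b) Given the earlier decisions, all values are affine in $t$, and the next decision is determined by the sign of an affine function of $t$. Each sequence of decisions therefore occurs on an interval.

(c) By (a) we may assume $\log P\le2A$. An architecture is specified by $\OO(P)$ integers of size at most $P+n$, so there are at most $2^{CP\log P}$ architectures. Fix one, and regard its at most $P$ real parameters as variables. Run the forward pass on $x_i$ symbolically. Follow both outcomes of each decision, and abandon a run as soon as its cost would exceed $A$. A unit raises degrees by at most $2$. So each test, and the output minus $y_i$, is a polynomial of degree at most $2A$ in the parameters. At most $2^{A/2+1}\le2^A$ polynomials arise for each $i$. Their signs determine the required vector whenever the active size is at most $A$. Warren's theorem, with $k=P+N2^A$, bounds the number of these vectors by $(16eA(1+N2^A))^P$.

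(d) Each parameter takes at most $(2^{b+1}+1)^2$ values. Multiply by the number of architectures.
\end{proof}

\begin{lemma}[Packing]\label{lem:packing}
The set $\F(a)\cap\Pi_{K_m}$ contains at least $2^{H/3}$ functions at mutual distances at least $\eps/10$.
\end{lemma}

\begin{proof}
Choose a residue class $\mathcal J$ of $\{1,\dots,m\}$ modulo $3$ with $\sum_{j\in\mathcal J}K_j^n\ge H/3$. For $j\in\mathcal J$, let $u_j$ range over a $\frac12$-separated subset of the unit ball of $\Pi_{K_j}$ with $2^{K_j^n}$ elements. Consider the functions $g=\frac12\sum_{j\in\mathcal J}2^{-j}u_j$.

Given $k$, let $j$ be the least element of $\mathcal J$ with $K_j>k$; if there is none, then $g\in\Pi_k$. We have $\operatorname{dist}(g,\Pi_k)\le2^{-j}<a_k$, so $g\in\F(a)$. If two choices first differ at the index $j$, then the two functions are at distance at least
\[
\tfrac12\,2^{-j}\Big(\tfrac12-2\sum_{i\ge1}8^{-i}\Big)=\tfrac3{28}\,2^{-j}\ge\eps/10.\qedhere
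\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:count}(a) we may assume $P\le4^A$. The function $x_1^2$ belongs to $\F(a)$. On an interval of length $h$, no affine function approximates $t^2$ with error below $h^2/8$. Lemma~\ref{lem:count}(b) thus gives $4^{-A}/8\le\eps/50$, and so $A\ge m/2$.

Take the grid in $[0,1]^n$ with spacing $1/\lceil400nK_m^2/\eps\rceil$. The difference of two functions from Lemma~\ref{lem:packing} has norm at most $2$. By Markov's inequality, its modulus is at least $\eps/10-\eps/100$ at some grid point. The two approximating networks differ there by at least $\eps/20$. They are therefore separated by a threshold in $\frac{\eps}{50}\mathbb Z\cap[-2,2]$. The number $N$ of pairs of a grid point and a threshold satisfies $\log2N\le C\lambda$, so Lemma~\ref{lem:count}(c) yields
\begin{equation}\label{eq:lower}
H\le CP(A+\lambda).
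\end{equation}
In particular $K_m\le H\le C4^A(3A+\log K_m)$, which forces $\log K_m\le CA$. Hence $\lambda\le CA$, and \eqref{eq:lower} becomes $H\le CPA$. The approximating networks compute distinct functions, so Lemma~\ref{lem:count}(d) also gives $H\le CPb$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:paths}}

Some expert must be accurate on a fraction $1/L$ of a grid. The following discrete inequality of Remez type shows that this expert nearly determines a polynomial of degree about $m/\log(2L)$ everywhere.

\begin{lemma}\label{lem:remez}
Let $N\ge r\ge1$ and $\Gamma=\{0,1/N,\dots,(N-1)/N\}$. Every $S\subseteq\Gamma^n$ of density at least $nr/N$ contains a set $S_0$ of $r^n$ points such that
\[
\|g\|\le(2eN/r)^{nr}\max_{S_0}|g|\qquad\text{for all }g\in\Pi_r .
\]
\end{lemma}

\begin{proof}
For $n=1$, choose any points $t_0<\dots<t_{r-1}$ of $S$. They satisfy $|t_i-t_j|\ge|i-j|/N$. On $[0,1]$, the moduli of their Lagrange polynomials therefore sum to at most
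\[
\sum_{i\in[r]}\frac{N^{r-1}}{i!\,(r-1-i)!}=\frac{(2N)^{r-1}}{(r-1)!}\le(2eN/r)^r .
\]
For $n>1$, slice $S$ along the last coordinate. Let $\vartheta$ be the fraction of slices of density at least $(n-1)r/N$. Then $nr/N\le\vartheta+(n-1)r/N$, so there are at least $r$ such slices. Apply the induction hypothesis in $r$ of them, and then the case $n=1$ in the last variable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Put $R=\log(2L)\ge1$, and assume $R\le c_1m$. Here $c_1>0$ is small and $m_0$ is large, both depending only on $n$ and $\rho$. Let
\[
r=\lfloor c_1m/R\rfloor\ge\frac{c_1m}{2R},\qquad N=nrL .
\]
We choose $c_1$ and $m_0$ so that
\begin{equation}\label{eq:choices}
\rho^r\le2^{m/4},\qquad3(2enL)^{nr}<2^{m/2},\qquad N^n\le2^{m/8},\qquad3L\le2^{m/4}.
\end{equation}

\paragraph{Step 1 -- The Experts Have Size at Least $m/4$.}
Apply the hypothesis to $x_1^2$ on the first coordinate axis. By Lemma~\ref{lem:count}(b), the experts have at most $L2^A$ affine pieces there. An affine function is within $\eps$ of $t^2$ on a set of measure at most $2\sqrt{2\eps}\le3\sqrt\eps$. Hence $3L2^A\sqrt\eps\ge1$, and $A\ge m/4$ by \eqref{eq:choices}.

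\paragraph{Step 2 -- One Expert Identifies the Target.}
The ball of radius $\rho^{-r}$ in $\Pi_r$ is contained in $\F(a)$. By the volume bound, it has a $\sqrt\eps$-separated subset $\mathcal G$ with at least $2^{mr^n/4}$ elements. For each $g\in\mathcal G$, one of its experts $\psi$ is within $\eps$ of $g$ on a subset of $\Gamma^n$ of density at least $1/L=nr/N$. Choose $S_0$ inside this subset by Lemma~\ref{lem:remez}. Define the \emph{code} of $g$ to be the set $S_0$ together with the bits $\mathbf 1[\psi(x)>y]$, for $x\in S_0$ and $y\in\eps\mathbb Z\cap[-2,2]$.

If $g$ and $g'$ have the same code, then their chosen experts differ by at most $\eps$ on $S_0$. Thus $|g-g'|\le3\eps$ on $S_0$, and
\[
\|g-g'\|\le3\eps(2enL)^{nr}<\sqrt\eps .
\]
So $g=g'$.

\paragraph{Step 3 -- Counting Codes.}
There are at most $(N^n)^{r^n}\le2^{mr^n/8}$ choices of $S_0$. For each of them the number of pairs $(x,y)$ is at most $2^{Cm}$, and $m\le4A$. The experts belong to $\M(A,A,b)$. By Lemma~\ref{lem:count}(c) and (d), they realize at most $2^{CA\min\{A,b\}}$ bit vectors. Comparing with $|\mathcal G|$ gives
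\[
CA\min\{A,b\}\ge\frac{mr^n}{8}\ge\frac m8\Big(\frac{c_1m}{2R}\Big)^n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}

\begin{proof}
Suppose that $N$ points are shattered. By Lemma~\ref{lem:count}(c), $N$ is at most a constant multiple of $P(A+\log2N)$. Since $\log P\le A$, it is then at most a constant multiple of $PA$. By Lemma~\ref{lem:count}(d), it is also at most a constant multiple of $Pb$.

Conversely, let $c_0>0$ be a small absolute constant, and put $\beta=\max\{1,\lfloor c_0\min\{A,b\}\rfloor\}$ and $V=\lfloor c_0P\rfloor\beta$. Apply Lemma~\ref{lem:super} with $T=M=1$, feeding it $v=2^kx_1$ and $z_1=0$, where $k=\lceil\log V\rceil$. The active size is $\OO(\log(2P)+c_0A)$, and the total size is $\OO(\log(2P)+c_0P)$. If $c_0$ is small and the constant in the hypothesis is large, then this network lies in $\M(P,A,b)$. The table is arbitrary, so the $V$ points $(2^{-k}v,0,\dots,0)$ with $v\in[V]$ are shattered.
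\end{proof}

\end{document}
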